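# Constrained Hamiltonian Monte Carlo on Stiefel Manifolds Needs No Reversibility Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Hamiltonian Monte Carlo solves a nonlinear equation at every RATTLE step. To guarantee the correct stationary distribution, each step is then recomputed backwards and discarded unless it retraces itself. We show that on spheres and Stiefel manifolds this check can be removed. Newton's method, started in the tangent plane, finds a solution whenever one exists, and the resulting integrator is exactly reversible for every stepsize and every potential. This holds for all Kronecker product mass matrices and, for $2\le p<d$, for no other diagonal ones. We deduce invariance and uniform ergodicity of the randomized time sampler without the check. We also find the stepsize at which solutions cease to exist for large $d\times p$ frames. It is $1/(\sqrt p+\sqrt{d-p})$ when $p\le d/2$, and stays at $1/\sqrt{2d}$ when $p\ge d/2$.

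## 1 Introduction and Motivation

Distributions on orthonormal frames occur in directional statistics, factor models and covariance estimation ([1], [4]). They can be sampled by Hamiltonian Monte Carlo with the RATTLE integrator ([2], [3]). The position constraint in RATTLE generally has several solutions, and a solver that moves from $X$ to $Y$ need not move from $Y$ back to $X$. Zappa, Holmes-Cerfon and Goodman [5] repaired the resulting bias with a reverse projection check. This was extended to Hamiltonian schemes in [6] and to multiple projections in [7]. The check costs a second nonlinear solve per step.

Whalley, Paulin and Leimkuhler [1] include the check as an option in their randomized time sampler (RT-CHMC), which they test on spheres and Stiefel manifolds. In an experiment on the sphere they see no failures up to a certain stepsize and an abrupt onset beyond it. Xu and Holmes-Cerfon [8] find the check to reject negligibly often in several high dimensional examples, and suggest dropping it at the price of a slight bias. The available theory guarantees reversibility for small steps ([6]). With Gaussian velocities, however, no stepsize makes every step small.

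We ask whether, on the manifolds of [1], the check is needed at all, and what limits the stepsize if it is not. We prove that with a Newton solver the check never rejects, so that removing it causes no bias. The only possible failure is that the constraint has no solution. This event is described by a norm of the velocity that the free motion conserves, and we compute the size of this norm in high dimension. Three further results show that the mass matrix, the manifold and the initial guess all matter.

Several ingredients are classical. The projection onto a Stiefel manifold is known to be an algebraic Riccati equation ([9], [10], [12]). Newton's method for such equations is Kleinman's iteration ([13], [14]), and Lemma 9 below adapts its convergence proof. Choosing a branch by splitting a spectrum, and the isospectral argument in Proposition 6(iii), go back to Moser and Veselov [11]. Conservation of kinetic energy on $SO(d)$ is noted in [8]. We have not found the redundancy of the check, its converses or the critical stepsize in the literature.

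Section 2 sets out the algorithm, Section 3 treats reversibility and Section 4 ergodicity. Section 5 determines the critical stepsize and Section 6 lists open questions. Longer proofs are in the appendices. All statements concern exact arithmetic.

## 2 Algorithm

Let $\mathcal M=\mathbb V_{d,p}=\{X\in\mathbb R^{d\times p}:X^TX=I\}$, where $d\geq2$ and $1\le p\le d$. Its tangent space at $X$ is $T_X=\{V:X^TV+V^TX=0\}$. We write $\mathrm{Sym}$ for the symmetric $p\times p$ matrices, $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

The inverse mass matrix is a positive definite operator $\mathcal B$ on $\mathbb R^{d\times p}$. It defines the metric $\langle V,V'\rangle=\operatorname{tr}(V^T\mathcal B^{-1}V')$, with normal spaces
$$N_X=\{\mathcal B(X\Lambda):\Lambda\in\mathrm{Sym}\}.$$
Let $\Pi_X$ be the projection onto $T_X$ along $N_X$. Given $U\in C^2(\mathcal M)$, the target is $\pi\propto e^{-U}$ with respect to Riemannian volume. Put $H=U+\frac12\langle V,V\rangle$, and let $\mu\propto e^{-H}$ with respect to Liouville measure.

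A RATTLE step $\Psi_{\Delta t}(X,V)=(Y,V')$ is given by
$$
\begin{aligned}
W&=V-\tfrac{\Delta t}{2}\operatorname{grad}U(X), & Y&\in\mathcal M\cap(X+\Delta t\,W+N_X),\\
W'&=\Pi_Y(Y-X)/\Delta t, & V'&=W'-\tfrac{\Delta t}2\operatorname{grad}U(Y).
\end{aligned}\tag{1}
$$
These are the usual equations, with the normal part of the force absorbed into the multiplier. We call the points of the intersection in (1) *roots*. A *solver* selects a root or fails.

**Definition 1.** A solver is *complete* if it returns a root whenever one exists. It is *reversible* if $\Psi_{\Delta t}(X,V)=(Y,V')$ implies $\Psi_{\Delta t}(Y,-V')=(X,-V)$.

The step from $(Y,-V')$ has $-W'$ in place of $W$, so it searches the affine space $X+N_Y$. If it selects $X$, then (1) gives the final velocity $-V$. Reversibility therefore means:

$$\text{if the solver at }X\text{ selects }Y\text{ in }Y+N_X,\text{ then the solver at }Y\text{ selects }X\text{ in }X+N_Y.\tag{2}$$

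**Algorithm 1** (Newton solver)

- Set $Y_0=X+\Delta t\,W$.
- For $k=0,1,\dots$ let $Y_{k+1}$ be the point of $Y_0+N_X$ that satisfies the linearized constraint
$$Y_k^TY_{k+1}+Y_{k+1}^TY_k=I+Y_k^TY_k.\tag{3}$$
- Return $\lim Y_k$. Fail if some system (3) is singular or there is no limit.

The sampler is Algorithm 3 of [1] with this solver and without the check.

**Algorithm 2** (RT-CHMC without reversibility check). From the current point $X$:

- Draw a standard Gaussian $V$ on $T_X$ and an exponential time $T$ of rate $\lambda$.
- Set $L=\lceil T/\Delta t_{\max}\rceil$ and $\Delta t=T/L$.
- Compute $(X^*,V^*)=\Psi_{\Delta t}^L(X,V)$ using Algorithm 1. If a step fails, stay at $X$.
- Otherwise move to $X^*$ with probability $\min\{1,e^{H(X,V)-H(X^*,V^*)}\}$, and else stay at $X$.

## 3 Constrained Symplectic Integrator without Reversibility Check

### 3.1 Kronecker mass matrices

The mass matrix is *Kronecker* if $\mathcal B(P)=APB$ with $A$ and $B$ symmetric positive definite. The unit mass $A=I$, $B=I$ is the case used in [1]. For $p=1$ every mass matrix is Kronecker. Define
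$$J(X,Y)=B^{-1}X^TAY .$$
We call a square matrix *stable* if its eigenvalues have positive real parts, and *semistable* if they have nonnegative real parts.

**Theorem 1** (Exact reversibility). *For every Kronecker mass matrix, potential and stepsize, Algorithm 1 is complete and reversible. If a root exists, exactly one root $Y$ has $J(X,Y)$ semistable, and Algorithm 1 returns it.*

*Proof.* Completeness and the description of the returned root are Lemma 9 in Appendix A. Since
$$J(Y,X)=B^{-1}J(X,Y)^TB,$$
the matrices $J(X,Y)$ and $J(Y,X)$ have the same spectrum. Hence (2) holds. ∎

**Remark 1.** Each iteration (3) is a $p\times p$ Lyapunov equation with coefficient $J(X,Y_k)$. By Lemma 9, a root exists if and only if all these coefficients are stable. Failure is therefore detected after finitely many iterations.

**Remark 2.** The theorem extends to products of Stiefel manifolds and Euclidean spaces with a Kronecker mass on each factor, because the constraints decouple. The covariance model of [1] lives on such a product.

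**Remark 3.** The implementation in [1] cycles through the constraints one at a time. For $p\ge2$ we make no claim about that iteration on its own. It can be used as a first attempt: keep its output if $J(X,Y)$ is stable, and otherwise run Algorithm 1. By Theorem 1 this gives the same integrator.

### 3.2 Other mass matrices, manifolds and initial guesses

Adaptive samplers often use a diagonal mass matrix, $\mathcal B(P)=G\circ P$, where $G$ has positive entries and $\circ$ is the entrywise product. This is Kronecker when $G$ has rank one.

**Theorem 2** (Diagonal mass matrices). *Let $2\le p<d$, and fix $U$ and $\Delta t$. For $\mathcal B(P)=G\circ P$, Algorithm 1 is complete and reversible if and only if $G$ has rank one. If $p=2$ and $G$ has rank two, there is a nonempty open set of states at each of which a root is missed or the step is not retraced.*

Scheme (1) makes sense on any submanifold. There one can consider the *closest point solver* of [6], which selects the root nearest to $X+\Delta t\,W$. On $\mathbb V_{d,p}$ with unit mass it coincides with Algorithm 1 (Appendix A). In codimension one we can say exactly when it needs no check.

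**Theorem 3** (Hypersurfaces). *Let $\mathcal M\subset\mathbb R^n$, $n\geq2$, be a compact connected smooth hypersurface with unit mass, and fix $U$ and $\Delta t$. The closest point solver is reversible at almost every state if and only if $\mathcal M$ bounds a convex body.*

*Proof of Theorems 2 and 3.* See Appendix B. ∎

Finally, the solver in [1] starts from $x+\Delta t\,v-\frac{\Delta t^2}2\nabla U(x)$, where $\nabla U$ is the ambient gradient. This does not change the roots, but it can change the one selected.

**Proposition 4** (Unprojected force). *On the sphere with unit mass, put $s(x)=1-\frac{\Delta t^2}{2}\,x\cdot\nabla U(x)$. If $s>0$ everywhere, Newton's method from this initial guess returns the same root as Algorithm 1. If $s$ takes both signs, it is irreversible on a set of positive measure.*

*Proof.* Write the iterates as $a_kx+\Delta t\,W$ and put $c=1-\Delta t^2|W|^2$. Then $a_0=s(x)$ and $a_{k+1}=(a_k^2+c)/(2a_k)$. For $c\ge0$ and $s(x)\neq0$ the limit is $\operatorname{sign}(s(x))\sqrt c$, which proves the first claim.

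For the second, consider the nonempty open set of pairs with $s(x)>0>s(y)$ and $x\cdot y\ne0$. If $x\cdot y>0$, the move from $x$ to $y$ occurs and its reverse does not. If $x\cdot y<0$, the roles are exchanged. ∎

## 4 Ergodicity

The ergodicity theorem of [1] assumes reversibility and a uniqueness property of the multipliers. For Algorithm 2 neither assumption is required. Let $K$ be its transition kernel.

**Theorem 5** (Invariance and uniform ergodicity). *Let the mass matrix be Kronecker and let $\lambda,\Delta t_{\max}>0$ be arbitrary. Then $K$ is reversible with respect to $\pi$. If $p<d$, there are $C<\infty$ and $\gamma<1$ such that*
$$\sup_X\|K^n(X,\cdot)-\pi\|_{\rm TV}\le C\gamma^n\quad\text{for all }n.$$
*If $p=d$, the chain stays in its initial component of $O(d)$, and the bound holds with $\pi$ conditioned on that component.*

*Proof.* See Appendix C. ∎

## 5 Critical Stepsize

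In this section the mass matrix is the identity. For $W\in T_X$ put $\Omega=X^TW$, which is skew-symmetric, and $W_\perp=W-X\Omega$. Define a norm on $T_X$ by
$$\|W\|_X=\min_{S\in\mathrm{Sym}}\|W+XS\|.$$

**Proposition 6** (Solvability). *In the step (1) the following hold.*

*(i) A root exists if and only if $\Delta t\,\|W\|_X\le1$.*

*(ii) We have*
$$\|W\|_X^2=\max_{u\in\mathbb C^p,\,|u|=1}\big(|W_\perp u|^2+|u^*\Omega u|^2\big)=\max_{t\in\mathbb R}\big(\lambda_{\max}(W_\perp^TW_\perp+2t\,i\Omega)-t^2\big).$$

*(iii) For any root $Y$, $\|W'\|_Y=\|W\|_X$ and $|W'|=|W|$.*

*(iv) If $\Delta t^2\|W\|_X^2\le1-\delta$ with $\delta>0$, then after $\lceil32/\delta\rceil+m$ iterations Algorithm 1 is within $2^{-2^m}$ of its limit in operator norm.*

*Proof.* See Appendix D. ∎

The bound in (iv) does not depend on the dimension. By (iii) it is the same for a step and its reverse. Now set
$$r_{d,p}=\begin{cases}\sqrt p+\sqrt{d-p},&p\le d/2,\\ \sqrt{2d},&p\ge d/2.\end{cases}$$

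**Theorem 7** (Size of a Gaussian velocity). *Let $V$ be standard Gaussian on $T_X$. There is a universal constant $C$ such that, for all $d$, $p$ and $t>0$,*
$$\big|\mathbb E\|V\|_X-r_{d,p}\big|\le Cd^{1/4}(\log d)^{3/4},\qquad \mathbb P\big(\big|\|V\|_X-\mathbb E\|V\|_X\big|>t\big)\le2e^{-t^2/2}.$$

*Proof.* See Appendix E. ∎

Since $r_{d,p}\ge\sqrt d$, the critical stepsize is asymptotically $1/r_{d,p}$. For $p\le d/2$ the value $r_{d,p}$ is the typical norm of $V_\perp$ alone, so rotation within the frame costs nothing to leading order. For $p\ge d/2$ it is the value for $O(d)$, whatever the number of columns.

Let $a(X)$ be the probability that Algorithm 2, started at $X$, completes all $L$ steps. Put $F=\max_X\|\operatorname{grad}U(X)\|_X$.

**Corollary 8** (Whole trajectories). *We have*
$$\mathbb P\big(\Delta t(\|V\|_X+TF)\le1\big)\le a(X)\le\mathbb P\big(\Delta t\,\|V\|_X\le1\big).\tag{4}$$
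*The upper bound holds for every solver. For constant $U$, both bounds equal the acceptance probability.*

*Suppose that $d\to\infty$, with $p$ varying arbitrarily, and that $F=o(d)$, $r_{d,p}\Delta t_{\max}\to\kappa\in(0,\infty)$ and $\lambda\Delta t_{\max}\to\ell\in(0,\infty)$. Then, uniformly in $X$,*
$$a(X)\to\begin{cases}1,&\kappa\le1,\\ \sum_{L\ge1}\big(e^{-\ell(L-1)}-e^{-\ell L/\kappa}\big)_+,&\kappa>1.\end{cases}$$

*Proof.* Let $W_k$ be the vector $W$ of step $k$. Then $W_{k+1}=W_k'-\Delta t\operatorname{grad}U(X_{k+1})$, so Proposition 6(iii) gives $\|W_k\|_{X_k}\le\|V\|_X+TF$ for $k<L$. This proves the lower bound.

The first step requires $V-\frac{\Delta t}2\operatorname{grad}U(X)$ to lie in a symmetric convex set. By Anderson's inequality [17], the shift can only lower the probability of this event, which proves the upper bound. For constant $U$, Proposition 6(iii) shows that $H$ is conserved exactly.

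In the limit, $\Delta t\,TF\to0$ and $\|V\|_X/r_{d,p}\to1$ in probability. Also $T/\Delta t_{\max}$ converges in law to an exponential variable $\xi$ of rate $\ell$. Both sides of (4) thus tend to $\mathbb P(\kappa\xi\le\lceil\xi\rceil)$, which is the stated expression. ∎

For $\kappa>1$ the limit is at most $1-e^{-\ell/(\kappa-1)}$, since $\kappa\xi\le\lceil\xi\rceil$ forces $\xi<1/(\kappa-1)$. The time randomization of [1] therefore smooths the threshold over a relative width of order $\lambda\Delta t_{\max}$. For a stiff target, such as the one in Figure 1 of [1], the forces may impose a smaller stepsize. By (4), no potential permits a larger one.

## 6 Conclusion and Future Work

On Stiefel manifolds, Newton's method selects the root of the RATTLE equations by a spectral condition that is symmetric in the two endpoints. The reversibility check can therefore be omitted at every stepsize, and the sampler remains exact and uniformly ergodic on each component. For unit mass we have also located the stepsize beyond which no solver can succeed.

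We do not know whether Theorem 2 extends to non-diagonal mass matrices. It is also open whether the cyclic solver of [1] and the frozen Jacobian solver of [8] are reversible on general Stiefel manifolds. A further step would be to find the threshold for forces of order $d$.

## Appendix A Convergence of the Newton Solver

Put $D=AXB^{-1}$ and $\Gamma=D^TD\succ0$. Substituting $S=B\Lambda B$ shows that $N_X=\{DS:S\in\mathrm{Sym}\}$. For any $Y\in\mathbb R^{d\times p}$ write
$$J_Y=D^TY=J(X,Y),\qquad \mathcal L_YE=J_Y^TE+EJ_Y .$$
If $J_Y$ is stable, then $\mathcal L_Y^{-1}Q=\int_0^\infty e^{-tJ_Y^T}Qe^{-tJ_Y}dt$, so $\mathcal L_Y^{-1}$ preserves the semidefinite order. If $Y-Y'=DE$ with $E\in\mathrm{Sym}$, expanding gives
$$\mathcal L_YE=Y^TY-Y'^TY'+E\Gamma E.\tag{5}$$

**Lemma 9.** *The following are equivalent:*

*(a) a root exists;*

*(b) $Y_0+N_X$ contains a matrix $\tilde Y$ with $\|\tilde Y\|\le1$;*

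*(c) all iterates $Y_k$ are defined and all $J_{Y_k}$ are stable.*

*In that case $Y_k$ converges to a root $Y_*$, which is the only root with $J_{Y_*}$ semistable. For every $\tilde Y$ as in (b) we have $Y_*-\tilde Y=DE$ with $E\succeq0$.*

*Proof.* Set $Y_{-1}=X$, and abbreviate $J_{Y_k}$ and $\mathcal L_{Y_k}$ to $J_k$ and $\mathcal L_k$. Since $W$ is tangent, (3) also holds for $k=-1$. Hence, for $k\ge0$,
$$R_k:=Y_k^TY_k-I=(Y_k-Y_{k-1})^T(Y_k-Y_{k-1})\succeq0.\tag{6}$$
For $k\ge0$, writing $Y_{k+1}=Y_k-D\Delta_k$ turns (3) into $\mathcal L_k\Delta_k=R_k$. Clearly (a) implies (b).

*(b) implies (c).* The matrix $J_{-1}=B^{-1}(X^TAX)$ is a product of two positive definite matrices, so it is stable. Suppose that $J_k$ is stable for some $k\ge-1$. Then $Y_{k+1}$ is defined, and we write $Y_{k+1}-\tilde Y=DE_{k+1}$. By (3),
$$\mathcal L_kE_{k+1}=Y_k^T(Y_{k+1}-\tilde Y)+(Y_{k+1}-\tilde Y)^TY_k=(I-\tilde Y^T\tilde Y)+(Y_k-\tilde Y)^T(Y_k-\tilde Y)\succeq0.$$
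Thus $E_{k+1}\succeq0$. By (5) we also have $\mathcal L_{k+1}E_{k+1}\succeq R_{k+1}$.

Suppose that $J_{k+1}u=\zeta u$ with $u\neq0$ and $\operatorname{Re}\zeta\le0$. Then
$$|(Y_{k+1}-Y_k)u|^2=u^*R_{k+1}u\le2\operatorname{Re}\zeta\;u^*E_{k+1}u\le0 .$$
It follows that $J_ku=J_{k+1}u=\zeta u$, a contradiction. So $J_{k+1}$ is stable.

*(c) implies (a).* We have $\Delta_k=\mathcal L_k^{-1}R_k\succeq0$ and
$$0<\operatorname{tr}J_n=\operatorname{tr}J_0-\sum_{k<n}\operatorname{tr}(\Gamma\Delta_k).$$
Hence $\sum\Delta_k$ converges and $Y_k\to Y_*$. By (6), $Y_*$ is a root. In the limit $J_{Y_*}$ is semistable and $E=\lim E_k\succeq0$.

*Uniqueness.* Let $Y$ be a root with $J=J_Y$ semistable. Then $Y_*-Y=DE$ with $E\succeq0$, and (5) gives
$$J^TE+EJ=-E\Gamma E.$$
Applying this to a vector of $\ker E$ shows that $\ker E$ is invariant under $J$. Suppose that $E\ne0$, and let a subscript $1$ denote compression to the range of $E$. Then $J$ is block triangular, so $J_1$ is semistable, and $J_1^TE_1+E_1J_1=-E_1\Gamma_1E_1$. Multiplying by $E_1^{-1}$ and taking traces gives $2\operatorname{tr}J_1=-\operatorname{tr}(\Gamma_1E_1)<0$, which is impossible. Hence $Y=Y_*$. ∎

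For unit mass, any root $Y$ satisfies $Y_0-Y=X(S_*+E)$ with $S_*=\sum\Delta_k\succeq0$ and $E\succeq0$. Therefore $|Y_0-Y|^2\ge|Y_0-Y_*|^2+|E|^2$, and $Y_*$ is the unique closest root.

## Appendix B Proofs of the Converse Results

*Proof of Theorem 2.* The rank one case is Theorem 1. Otherwise, after permuting rows and columns, we have $g_{11}g_{22}<\rho^2g_{12}g_{21}$ for some $\rho\in(0,1)$. We first take $p=2$. Put
$$\Theta=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\succ0,\qquad X_0=c\begin{pmatrix}\rho g_{21}&g_{22}\\-g_{11}&-\rho g_{12}\end{pmatrix},$$
with $c>0$ chosen so that $\|X_0\|=1$. Then $I-X_0^TX_0$ is positive semidefinite of rank at most one. Adding a third row, and then zero rows, completes $X_0$ to a point $X\in\mathcal M$. Let $Y=(e_1,e_2)$.

*From $X$, the only root in $Y+N_X$ is $Y$.* Direct multiplication shows that $X^T(G\circ(Y\Theta))$ is skew-symmetric. Hence $Y\Theta$ is Frobenius-orthogonal to $N_X$. Any root $Y'$ therefore satisfies $\operatorname{tr}(\Theta Y^TY')=\operatorname{tr}\Theta$. This gives $|(Y'-Y)\Theta^{1/2}|^2=0$, so $Y'=Y$.

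*From $Y$, Algorithm 1 does not return $X$.* We have $N_Y=\{AYS:S\in\mathrm{Sym}\}$ with $A=\operatorname{diag}(g_{12},g_{21},1,\dots,1)$. The initial guess is the intersection of $X+N_Y$ with $Y+T_Y$. So the iteration at $Y$ is the same as for the Kronecker mass $P\mapsto AP$, and Lemma 9 applies.

The matrix $J(Y,X)=\operatorname{diag}(g_{12},g_{21})X_0$ has trace zero and determinant
$$c^2g_{12}g_{21}(g_{11}g_{22}-\rho^2g_{12}g_{21})<0.$$
Its eigenvalues are real and of opposite signs. The returned root $X_*$ thus differs from $X$. At $X$, Algorithm 1 either misses the root $Y$ or violates (2).

*The failure persists on an open set.* We claim that $J(Y,X_*)$ is stable. Write $X_*-X=AYE$. If $u$ is an eigenvector of $J(Y,X_*)$ with imaginary eigenvalue, then (5) gives $Eu=0$. The same eigenvalue then belongs to $J(Y,X)$, which is impossible.

So the reverse iteration consists of nonsingular steps and converges to a nonsingular root. By continuity and the local convergence of Newton's method, for $(X',Y')$ near $(X,Y)$ the iteration at $Y'$ in $X'+N_{Y'}$ converges to a point near $X_*$. This point is not $X'$.

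By compactness, for states near the forward state every root is near $Y$. It remains to see that an open set of these states have roots. The map $(X',Y')\mapsto(X',\Pi_{X'}(Y'-X'))$ is analytic on the connected manifold $\mathcal M\times\mathcal M$ and nonsingular on the diagonal. It is therefore nonsingular on a dense set, and the image of every neighbourhood of $(X,Y)$ has interior points.

*The case $p>2$.* Append the columns $e_4,\dots,e_{p+1}$ to both $X$ and $Y$. For $j\geq3$, changing the signs of row $j+1$ and column $j$ together is a symmetry of both problems. As long as they are defined, the iterates therefore keep their block form. The added columns stay fixed, and the first two follow the iteration for $p=2$. The same alternative results. ∎

*Proof of Theorem 3.* Let $\mathcal K$ be the compact domain bounded by $\mathcal M$, and let $n(x)$ be the outward unit normal. At $x$ the solver searches a line of direction $n(x)$, and selects the root closest to the tangent plane at $x$.

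*Suppose that $\mathcal K$ is convex.* The line meets $\mathcal K$ in a segment lying on one side of the tangent plane. The closest root $y$ is the last point of this segment in the direction $n(x)$, and so $n(x)\cdot n(y)\ge0$.

Equality means that $y$ is a critical point of the projection of $\mathcal M$ onto $T_x$. By Sard's theorem this concerns a null set of velocities. If $n(x)\cdot n(y)>0$, the ray from $x$ in the direction $n(y)$ leaves the supporting half-space at $x$. Thus $x$ is the last point of $\mathcal K$ on the reverse line, and (2) holds.

*Suppose that $\mathcal K$ is not convex.* The boundary of its convex hull is not contained in $\mathcal M$. Otherwise it would equal $\mathcal M$, by invariance of domain and connectedness. Hence some supporting hyperplane $P$, with outward normal $\nu$, meets $\mathcal K$ in a nonconvex set.

Choose $y_0,y_1\in\mathcal K\cap P$ such that a point between them lies outside $\mathcal K$, and let $e=(y_1-y_0)/|y_1-y_0|$. Let $x$ maximize $e\cdot x$ on $\mathcal M$. Then $n(x)=e\ne\nu$, so $x$ lies strictly below $P$.

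Translate the segment $[y_0,y_1]$ by $-\varepsilon\nu$. By Sard's theorem we may perturb it slightly so that it is transversal to $\mathcal M$. For small $\varepsilon$ its ends are interior to $\mathcal K$ and an intermediate point is outside. It therefore leaves $\mathcal K$ at a point $y$ with $n(y)\cdot e>0$, and enters again at a later point $y'$. As $\varepsilon\to0$, all limit points of $y$ lie in $\mathcal M\cap P$, so $n(y)\to\nu$. We may thus assume that $(y-x)\cdot n(y)>0$.

Consider the step from $y$ whose line is $x+\mathbb R\,n(y)$. This line meets the tangent plane at $y$ in the point $x+tn(y)$ with $t>0$. It has no roots beyond $x$, because $n(y)\cdot e>0$. So $x$ is the unique closest root, and it is transversal.

The reverse step searches $y+\mathbb R e$. There the transversal root $y'$ is strictly closer than $y$ to the tangent plane at $x$. Both conclusions persist under small perturbations, so (2) fails on an open set of states. ∎

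## Appendix C Proof of Invariance and Ergodicity

*Proof of Theorem 5.* Fix $\Delta t$, and let $\mathcal O$ be the set of states having a root with $J(X,Y)$ stable. Up to sign, $\mathcal L_Y$ is the Jacobian of the constraint with respect to the multiplier, and it is invertible at such a root. By the implicit function theorem and Theorem 1, $\mathcal O$ is open and $\Psi_{\Delta t}$ is $C^1$ on it.

A $C^1$ branch of RATTLE with invertible constraint Jacobian preserves Liouville measure locally ([6, Proposition 2.2]). Let $\mathsf N(X,V)=(X,-V)$. By Theorem 1, $\mathsf N\Psi_{\Delta t}$ is a measure-preserving involution of $\mathcal O$.

The remaining states that have a root form a null set. Indeed, at such a state $J_Y^Tw=\zeta w$ for some $w\ne0$ and imaginary $\zeta$. The nonzero matrix $S=\operatorname{Re}(ww^*)$ satisfies $\mathcal L_YS=0$, so $DS\in T_Y\cap N_X$. Thus $Y$ is a critical point of $Y\mapsto\Pi_X(Y-X)$, and Sard's theorem applies for each $X$.

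Consequently, outside a null set, a trajectory succeeds exactly when its $L$ steps all start in $\mathcal O$. On this set $\mathsf N\Psi_{\Delta t}^L$ is a measure-preserving involution, which we extend by the identity. The Metropolis kernel of such an involution is $\mu$-reversible ([18]). Averaging over $T$ and over the velocity shows that $K$ is $\pi$-reversible.

By compactness there is $\eta>0$ such that $J(X,Y)$ is stable whenever $|X-Y|\le\eta$. With positive probability $T\in[\Delta t_{\max}/2,\Delta t_{\max}]$, and then $L=1$. In that case each such $Y$ is proposed by the velocity
$$V=\Pi_X(Y-X)/\Delta t+\tfrac{\Delta t}2\operatorname{grad}U(X),$$
and $Y\mapsto V$ is a diffeomorphism onto its image. The proposal density and the acceptance probability are continuous and positive. Hence
$$K(X,dY)\ge\varepsilon\,\mathbf 1_{\{|X-Y|\le\eta\}}\,\pi(dY)$$
for some $\varepsilon>0$. On a compact connected component, some power of this lower bound dominates a fixed positive multiple of $\pi$. This is Doeblin's condition.

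For $p<d$ the manifold is connected. For $p=d$ the matrix $J(X,Y)$ is invertible and semistable, so its determinant is positive. Hence $\det Y=\det X$. ∎

## Appendix D Proof of Proposition 6

Here $D=X$ and $\Gamma=I$, and we write $h=\Delta t$.

*(i)* We have $Y_0+N_X=\{hW+XS:S\in\mathrm{Sym}\}$. The claim is thus the equivalence of (a) and (b) in Lemma 9.

*(ii)* For $S\in\mathrm{Sym}$ and a unit vector $u$, the number $u^*Su$ is real and $u^*\Omega u$ is imaginary. Therefore
$$|(W+XS)u|^2=|W_\perp u|^2+|(\Omega+S)u|^2\ge|W_\perp u|^2+|u^*\Omega u|^2 .$$

For the opposite inequality, scale so that $\|W\|_X=1$ and take $h=1$. Let $Y$ be the root with $J=X^TY$ semistable. If $J$ were stable, the implicit function theorem would give a root for $(1+\varepsilon)W$, contrary to (i). So $Ju=\zeta u$ for a unit vector $u$ and an imaginary $\zeta$.

Since $J-\Omega$ is symmetric, $\zeta=u^*\Omega u$. Since $Y=XJ+W_\perp$, we get $1=|Yu|^2=|u^*\Omega u|^2+|W_\perp u|^2$. This proves the first formula. The second follows from $\alpha^2=\max_t(2t\alpha-t^2)$ with $\alpha=u^*i\Omega u\in\mathbb R$.

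*(iii)* Put $J=X^TY$, and let $\Omega'$ and $W'_\perp$ be the components of $W'$ at $Y$. From $hW=\Pi_X(Y-X)$ and $hW'=\Pi_Y(Y-X)$ we obtain
$$h\Omega=h\Omega'=\tfrac12(J-J^T),\qquad h^2W_\perp^TW_\perp=I-J^TJ,\qquad h^2W_\perp'^TW'_\perp=I-JJ^T.$$
Taking traces gives $|W|=|W'|$. Moreover,
$$h^2W_\perp^TW_\perp+2t\,ih\Omega-t^2I=I-(J+itI)^*(J+itI).$$
The corresponding expression for $W'$ equals $I-(J+itI)(J+itI)^*$. The two have the same spectrum for every $t$, so (ii) gives $\|W'\|_Y=\|W\|_X$.

*(iv)* Choose $\tilde Y\in Y_0+N_X$ with $\tilde Y^T\tilde Y\preceq(1-\delta)I$. By Lemma 9, $Y_*-\tilde Y=XE$ with $0\preceq E\preceq2I$. Writing $\mathcal L_*=\mathcal L_{Y_*}$, we have $\mathcal L_*E\succeq\delta I$ by (5). Testing on eigenvectors shows that $J_{Y_*}$ is stable, and then $\mathcal L_*^{-1}I\preceq(2/\delta)I$.

Write $Y_k-Y_*=XF_k$. Then $F_k=\sum_{j\ge k}\Delta_j$ decreases to zero, and $\|F_0\|=\|I-\frac12(J_{Y_*}+J_{Y_*}^T)\|\le2$. For $k>n\geq0$, equations (5) and (6) give
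$$\mathcal L_*F_k=R_k-F_k^2\preceq\Delta_{k-1}^2\preceq\|F_n\|\Delta_{k-1}.$$
Summing over $n<k\le n+j$ yields
$$jF_{n+j}\preceq\|F_n\|\,\mathcal L_*^{-1}F_n\preceq(2/\delta)\|F_n\|^2I .$$
Thus $\epsilon_n=(2/\delta)\|F_n\|$ satisfies $\epsilon_{n+j}\le\epsilon_n^2/j$ and $\epsilon_0\le4/\delta$.

In particular, $2^{l+1}$ iterations reduce a bound $2^l$ to $2^{l-1}$. Starting from the least power of two that is at least $4/\delta$, fewer than $32/\delta$ iterations give $\epsilon_n\le\frac12$. After that, each iteration squares the bound. ∎

## Appendix E Proof of Theorem 7

Since $\|W\|_X\le|W|$, the tail bound is Gaussian concentration. For $p=1$ we have $\|V\|_X=|V|$, whose mean is $\sqrt d+O(1)$. We may therefore assume that $p\ge2$.

We use the following result of Bandeira, Cipolloni, Schröder and van Handel [15, Corollary 2.3], combined with Lehner's formula ([16]; equation (1.6) in [15]). Let $\mathsf H$ be a centred Hermitian $d\times d$ matrix with jointly Gaussian entries. Put $\sigma^2=\|\mathbb E\mathsf H^2\|$ and $v^2=\|\operatorname{Cov}(\mathsf H)\|$, where $\operatorname{Cov}(\mathsf H)$ is the covariance matrix of the entries. Put also
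$$\mathcal E(\mathsf H)=\inf_{M\succ0}\lambda_{\max}\big(M^{-1}+\mathbb E[\mathsf HM\mathsf H]\big).$$
Then, for a universal $C$ and all $t\ge0$,
$$\mathbb P\big(|\lambda_{\max}(\mathsf H)-\mathcal E(\mathsf H)|>C(v\sigma)^{1/2}(\log d)^{3/4}+Cvt\big)\le e^{-t^2}.\tag{7}$$

**Linearization.** Let $q=d-p$ and write $V=X\Omega+X_\perp Z$, where $(X,X_\perp)$ is orthogonal. The $q\times p$ matrix $Z$ has $\mathcal N(0,1)$ entries, the entries of $\Omega$ above the diagonal are $\mathcal N(0,\frac12)$, and all are independent. For $|\theta|<\pi/2$ define
$$\mathsf H_\theta=\begin{pmatrix}\sin2\theta\;i\Omega&\cos\theta\;Z^T\\ \cos\theta\;Z&0\end{pmatrix}.$$
For $r>0$, a Schur complement shows that $\mathsf H_\theta\preceq rI$ is equivalent to
$$Z^TZ+2t\,i\Omega\preceq(r^2+t^2)I,\qquad t=r\tan\theta.$$
By Proposition 6(ii), $\|V\|_X=\sup_\theta\lambda_{\max}(\mathsf H_\theta)$.

For $\mathsf H_\theta$ we have $\sigma^2\le d$. We also have $v^2\le2$, because $|\mathsf H_\theta|^2\le2|V|^2$. Furthermore $\|\mathsf H_\theta-\mathsf H_{\theta'}\|\le3|\theta-\theta'|\,|V|$ and $\mathbb E|V|\le d$. Applying (7) on a grid of mesh $1/d$ for the upper bound, and at single values of $\theta$ for the lower bound, gives
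$$\Big|\mathbb E\|V\|_X-\sup_\theta\mathcal E(\mathsf H_\theta)\Big|\le Cd^{1/4}(\log d)^{3/4}.$$
It remains to show that $\sup_\theta\mathcal E(\mathsf H_\theta)=r_{d,p}+O(1)$.

**Reduction to two variables.** The function of $M$ in the definition of $\mathcal E(\mathsf H_\theta)$ is convex, and invariant under conjugation by $O(p)\times O(q)$. By averaging we may take $M=\operatorname{diag}(z_1I_p,z_2I_q)$. Write $c=\cos\theta$ and $s=\sin\theta$.

If $q=0$, then
$$\mathcal E(\mathsf H_\theta)=\inf_{z_1>0}\Big(\frac1{z_1}+2(p-1)s^2c^2z_1\Big)=\sqrt{2(d-1)}\,|\sin2\theta|,$$
and we are done. For $q\ge1$,
$$\mathcal E(\mathsf H_\theta)=\inf_{z_1,z_2>0}\max\Big\{\frac1{z_1}+2(p-1)s^2c^2z_1+qc^2z_2,\ \frac1{z_2}+pc^2z_1\Big\}.$$
This lies between $f_{p-1,q}(\theta)$ and $f_{p,q}(\theta)$, where
$$f_{a,b}(\theta)=\inf_{z_1,z_2>0}\max\Big\{\frac1{z_1}+2as^2c^2z_1+bc^2z_2,\ \frac1{z_2}+ac^2z_1\Big\}.$$

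Let $R(a,b)$ equal $\sqrt a+\sqrt b$ for $a\le b$, and $\sqrt{2(a+b)}$ for $a\ge b$. We claim that $\sup_\theta f_{a,b}=R(a,b)$ for $a,b>0$. This suffices, because $R(p,q)=r_{d,p}$ and $R$ is $\sqrt2$-Lipschitz as a function of $\sqrt a$.

**Upper bound.** Put $\varphi(u)=a/u+b/(1-u)$ for $0<u<1$. Take $r=R(a,b)$ and $u=\min\{\frac12,\sqrt a/(\sqrt a+\sqrt b)\}$, so that $\varphi(u)=r^2$. Choose $z_1=ur/(ac^2)$ and $z_2=1/((1-u)r)$. The second entry of the maximum equals $r$. The first equals
$$c^2\varphi(u)/r+2us^2r\le r.$$

**Lower bound.** Let $r>\sup_\theta f_{a,b}$, and choose $\theta$ with $r^2\tan^2\theta=2(a-b)_+$. Pick $z_1,z_2$ for which both entries are at most $r$, and put $u=ac^2z_1/r$. The second entry gives $u<1$ and $z_2\ge1/((1-u)r)$. The first then gives
$$\varphi(u)+2(a-b)_+(2u-1)\le r^2 .$$
If $a\le b$, the left side is at least $\min\varphi=(\sqrt a+\sqrt b)^2$. If $a\ge b$, the tangent line of the convex function $\varphi$ at $\frac12$ shows that it is at least $2(a+b)$. In both cases $r\ge R(a,b)$. ∎
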